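# Linear Submodular Maximization Needs Polynomially Many Rounds of Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear submodular maximization, the objective is $f=\sum_{i=1}^d w_iF_i$. The monotone submodular functions $F_i$ are given by value oracles, and the weights $w_i\ge 0$ must be learned from samples. We study how many rounds of feedback this takes. With unlimited computation, one batch of polynomially many samples suffices. We prove that an algorithm making polynomially many queries needs $d^{\Omega(1)}$ batches to reach any constant approximation ratio. This holds even when samples are noiseless and the $F_i$ may be queried with unlimited adaptivity. For a static experimental design, the ratio is $O(d^{-1/4})$. The proof rests on a decomposition of polynomial nonnegative rank that locates the first difference between two strings with exactly prescribed success probability. Finally, we give a polynomial-time algorithm that comes arbitrarily close to $1-1/e$ in $O(\sqrt d\log d)$ batches, for every ground set and budget. The number of rounds needed by efficient algorithms is therefore $d^{\Theta(1)}$.

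## 1 Introduction

Many objectives in recommendation and data summarization have diminishing returns. Write $\Delta f(S,e)=f(S\cup\{e\})-f(S)$. A function $f:2^U\to\mathbb R$ is submodular if $\Delta f(S,e)\ge\Delta f(S',e)$ whenever $S\subseteq S'$ and $e\notin S'$. It is monotone if all these gains are nonnegative. Given a value oracle for such a function, the greedy algorithm achieves the ratio $1-1/e$ under a cardinality constraint [22].

When the objective describes human preferences, it has to be learned. Chen and Crawford [7] study the following problem, based on the model of Yue and Guestrin [28].

**Definition 1 (Linear submodular maximization).** We are given a ground set $U$ of size $n$, a budget $\kappa\le n$, and value oracles for monotone submodular basis functions $F_1,\dots,F_d$ with $F_i(\emptyset)=0$. The objective is $f=\sum_iw_iF_i$ for an unknown $\mathbf w\in\mathbb R^d_{\ge0}$. Sampling a pair $(S,e)$ returns $\Delta f(S,e)$ plus independent, centered, $R$-sub-Gaussian noise. The goal is to find a set of size at most $\kappa$ whose value approximates $\mathrm{OPT}=\max_{|S|\le\kappa}f(S)$.

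The appeal of this model is that only $d$ numbers are unknown, so a sample taken at one greedy step is informative at later steps. Chen and Crawford exploit this by reusing samples. Carried to its conclusion, their idea would separate learning from optimization: run one experiment, estimate $\mathbf w$, and optimize offline. Their algorithms stop short of this. Even their static allocation strategy returns for feedback at every greedy step.

There is no statistical obstacle to such a separation, since an optimal design over all marginal gain vectors achieves it (Section 2.3). But there are exponentially many of these vectors. Can an efficient algorithm find a design that is good enough? If not, do a few rounds of experiments suffice?

The contributions of this paper are as follows.

(i) We answer both questions in the negative. With polynomially many queries, no constant approximation is possible in $d^{1/26}$ batches. With any fixed number of batches, the ratio is polynomially small in both $d$ and $n$ (Theorem 2). Feedback is thus needed as a computational resource, even though one batch could supply all the information.

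(ii) We introduce *prefix splitters* and construct them with polynomial size (Lemma 1). They let a chain of $m$ secrets, each unlocking the next, be encoded exactly by $\mathrm{poly}(m)$ nonnegative weights.

(iii) We propose the algorithm `Speculative Greedy` (`SG`), which approaches the ratio $1-1/e$ in $O(\sqrt d\log d)$ batches, whatever the values of $n$ and $\kappa$ (Theorem 3).

The lower bounds are unconditional in the oracle model of Definition 1. The exact exponent of $d$, which lies between $1/26$ and $1/2$, remains open.

### 1.1 Related Work

Linear submodular bandits were introduced for regret minimization in [28]. PAC guarantees were obtained in [25] without linear structure and in [7] with it. These works bound regret or samples. To our knowledge, no earlier result rules out an efficient one-batch algorithm in this model.

The closest lower bounds concern the adaptive complexity of black-box submodular maximization. Balkanski and Singer [6] showed that a constant ratio needs $\Omega(\log n/\log\log n)$ rounds. Li, Liu and Vondrák [18] proved stronger bounds as the ratio approaches $1-1/e$, and Graur et al. [13] studied one-round unconstrained maximization. On the algorithmic side, $O(\log n)$ rounds suffice for any fixed ratio below $1-1/e$ [4, 8]. We borrow the idea of nested layers that are discovered one per round. Those lower bounds do not transfer to our setting, where the algorithm may explore every component of $f$ with unlimited adaptivity and lacks only $d$ numbers.

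In linear bandits with explicitly listed arms, static designs are efficient [26], and logarithmically or doubly logarithmically many batches give near-optimal regret [9, 23]. Maiti, Xu and Jamieson [21] study how many samples adaptivity can save. Our obstruction persists with exact feedback and any polynomial number of samples. Kakade, Kalai and Ligett [14] turn approximation algorithms into bandit algorithms when an exploration basis is supplied. Our result concerns the difficulty of finding such a basis.

Several of our tools have earlier sources. Bounded-error protocols for finding a first difference come from noisy binary search [11], and nonnegative rank corresponds to protocols that compute a matrix in expectation [10]. Our hashes are nested polynomial fingerprints, as in sum-check [20], and our keys use polynomial secret sharing [24]. Hiding low-rank sets in a matroid is a technique of [12, 3]. The algorithm uses adaptive sequencing [5], regression that asks for a label only when uncertain [27], and the determinant argument of [1].

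## 2 Preliminaries

Let $\mathbf F=(F_1,\dots,F_d)^T$, so that $\Delta f(S,e)=\Delta\mathbf F(S,e)^T\mathbf w$. A set is *feasible* if it has at most $\kappa$ elements. We write $\|\mathbf x\|_{\mathbf A}=\sqrt{\mathbf x^T\mathbf A\mathbf x}$ and assume $n\ge2$. Running time counts arithmetic operations and queries.

### 2.1 Motivating application: recommendation experiments

In diversified recommendation, $F_i(S)$ measures how well $S$ covers topic $i$, and $w_i$ is the audience's interest in that topic. The platform can evaluate $F_i$ at any time. Sampling $f$ requires an experiment with users. One experiment can test many lists in parallel, but the platform must wait for its results before designing the next.

### 2.2 The batched setting

An algorithm makes two kinds of *queries*. An *oracle call* returns the vector $\mathbf F(S)$ immediately. *Samples* are submitted in *batches*, and the answers arrive only after the whole batch has been specified. Oracle calls may be made adaptively before, between and after the batches. Algorithms may be randomized, and queried sets may have any size.

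### 2.3 Estimating many marginal gains in one batch

The following standard consequence of optimal design is proved in Appendix C.

**Proposition 1.** *Given $N$ pairs $(S,e)$, one batch of $O(d^2+dR^2\eta^{-2}\log(2N/\delta))$ samples estimates all their marginal gains within $\eta$, with probability at least $1-\delta$. The running time is polynomial in $N$, $d$ and the number of samples.*

Apply this to all pairs with $|S|<\kappa$, taking $\eta=\epsilon/(2\kappa)$. Since $\log N=O(\kappa\log n)$, one batch of polynomially many samples determines every feasible value within $\epsilon/2$. It therefore identifies a set of value at least $\mathrm{OPT}-\epsilon$. This procedure makes exponentially many oracle calls.

## 3 The Lower Bound

In this section we show that the exponential search cannot be avoided without many batches.

**Construction overview.** An instance has $m$ secret keys, each a random bivariate polynomial over $\mathbb F_q$. An element consists of a curve in $\mathbb F_q^2$ and a guess for the restriction of each key to that curve. The elements whose first $t$ guesses are correct form a set $B_t$, and $B_m$ is an optimal solution.

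For $1\le t<m$, we plant a dependency that makes the elements of $B_t\setminus B_{t+1}$ largely substitutes for one another. A query must activate this dependency before it can tell them apart from $B_{t+1}$. Without key $t$, no query is likely to do so, even through the basis functions. Each batch therefore reveals at most one new key.

**Technical challenges.** The first difficulty is that the keys are short. An algorithm can guess them along a few curves and so obtain many elements of $B_t$. We neutralize such guesses with public capacities that decrease rapidly from level to level.

The main difficulty is the dimension. The objective is a sum of terms indexed by points $u\in\mathbb F_q^2$ and strings $x\in\mathbb F_q^m$. Each term depends on where $x$ first differs from the string of key values at $u$. Encoding this directly takes at least $q^m$ weights, and gives at most a logarithmic lower bound in $d$. Hashing reduces the dimension, but its errors depend on later keys, and noiseless samples can read those errors. We must cancel them exactly, without using negative coefficients.

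The following object does this. Let $\mathrm{lcp}(x,z)$ be the length of the longest common prefix of $x$ and $z$. The *nonnegative rank* $\mathrm{rk}(P)$ of a function $P(x,z)\ge0$ is the least number of products $\phi(x)\psi(z)$, with $\phi,\psi\ge0$, that sum to $P$.

**Definition 2 (Prefix splitter).** A prefix splitter on $\Sigma^m$ with error $\gamma\in[0,1)$ consists of functions $N_0,\dots,N_m:\Sigma^m\times\Sigma^m\to\mathbb R_{\ge0}$ such that:

1. $\sum_{t=0}^mN_t(x,z)=1$;
2. $N_t(x,z)=0$ if $t<\mathrm{lcp}(x,z)$;
3. $N_t(x,z)=1-\gamma$ if $t=\mathrm{lcp}(x,z)<m$.

Its *size* is $\sum_t\mathrm{rk}(N_t)$.

The remaining mass $\gamma$ may be spread arbitrarily over the later indices. Our objective will depend only on its total, which is why equality is needed in the third condition.

**Theoretical guarantees.** Our main result is the following.

**Theorem 2.** *Fix an integer $C\ge1$. In each case below, for all sufficiently large $d$, there is a distribution over instances with $d$ basis functions and $n\ge d$ elements that has the following property. If an algorithm makes at most $n^C$ queries and uses at most $r$ batches, then with probability at least $1-1/n$, every feasible set it queries or outputs has value at most $\beta\cdot\mathrm{OPT}$. This holds even if the algorithm receives exact values of $f$.*

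1. *The ratio $\beta\in(0,1)$ is any constant and $r=\lfloor d^{1/26}\rfloor$. Here $d\le(\log n)^7$.*
2. *The number $r\ge1$ is any constant and $\beta=O(d^{-1/k_r})$, where*
$$k_r=\min\{r+3,\ 4\lceil\log_2(r+1)\rceil+6\}.$$
*Here $n\le d^{O(1)}$, and the implicit constants depend on $r$ and $C$.*

Taking $r=1$ gives the bound $O(d^{-1/4})$ for static designs. The theorem also applies to regret minimization, because it covers every queried set. Within these limits on queries and batches, the $(1-1/e)$-regret is linear in the number of plays.

The proof is in Appendix A. It combines the next two lemmas.

**Lemma 1.** *Let $b\ge2$ and $D\ge1$ be integers, let $\gamma\in(0,1)$, and let $p\ge3Db^2/\gamma$ be prime. If $|\Sigma|=q\ge2$ and $m=b^D$, there is a prefix splitter on $\Sigma^m$ with error $\gamma$ and size at most $3q\,p^{b+1}(3bp^4)^D$.*

**Lemma 2.** *Let $m\ge2$ and $C\ge1$ be integers, let $\ell=8(C+3)m^2(m+1)$, and let $q\ge\ell+2$ be prime. Suppose $\mathbb F_q^m$ has a prefix splitter with error $\gamma$ and size $s$. Then there is a distribution over instances having the property in Theorem 2, with*
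$$d=q^2s,\qquad n=q^{m^2+m+1+m(\ell+1)},\qquad r=m-1,\qquad \beta=\gamma+\frac{\ell+2}{q}.$$

## 4 Greedy with Speculative Batches

We now show that far fewer than $d$ batches always suffice. When $\log n$ is small, a parallel threshold algorithm needs few rounds. When $\log n$ is large, polynomial time is enough to enumerate the possible answers to many future samples.

**Algorithm overview.** `SG` has parameters $\alpha,\epsilon,\delta$. Let $\Lambda=\log(2d/\alpha)$. Let $J$ be the largest integer with $2^J\le(1+Jd^2/\alpha^4)^d$, so that $J=O(d\Lambda)$. Every batch applies Proposition 1 with accuracy $\eta=\epsilon/(8\kappa\sqrt J)$. Hats denote the resulting estimates.

> **Algorithm 1: `Speculative Greedy` (`SG`)**
>
> 1. Estimate all singleton values and set $V=\kappa(\max_e\hat f(\{e\})+\eta)$. If $V\le0$, return $\emptyset$.
> 2. Form the guesses $v=V(1+\alpha)^{-j}$ for $0\le j\le\lceil\log_{1+\alpha}(2\kappa)\rceil$.
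> 3. Run `Speculate`$(v)$ if $\log n\ge\alpha\Lambda\sqrt d$, and `Sequence`$(v)$ otherwise. All guesses run in parallel and share their batches.
> 4. Estimate the values of the resulting sets, as sums of marginal gains, and return the best.

`Speculate`$(v)$ begins with two steps that use only oracle calls. It runs greedy on each $F_i$ and divides $F_i$ by twice the value found, rescaling $w_i$ so that $f$ is unchanged. Zero functions are discarded. It then initializes $S$ by $\lfloor\alpha\kappa\rfloor$ greedy steps on $\sum_iF_i$.

The remaining greedy steps use predicted gains. Start with $\mathbf A=(\alpha^2/d)\mathbf I$ and $\mathbf b=\mathbf 0$. Let $\Gamma$ be the set of multiples of $\alpha v/\sqrt J$ in $[0,4dv/\alpha]$. To score an element $e$, put $\mathbf x=\kappa\Delta\mathbf F(S,e)$. If $\|\mathbf x\|_{\mathbf A^{-1}}>1$, request a *label* $y$, defined as the point of $\Gamma$ nearest to $\kappa\widehat{\Delta f}(S,e)$. Then add $\mathbf x\mathbf x^T$ to $\mathbf A$ and $y\mathbf x$ to $\mathbf b$. Whether or not a label was requested, the score is $\mathbf x^T\mathbf A^{-1}\mathbf b$. Each step adds an element of highest score.

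Each request is determined by the earlier labels. Put $k=1+\lfloor\log n/\log|\Gamma|\rfloor$. To form a batch, simulate the procedure under every sequence of fewer than $k$ further labels, and collect the next request in each simulation. Estimating these gains supplies the next $k$ actual labels.

`Sequence`$(v)$ is a noise-tolerant form of adaptive sequencing [5]. It starts from $S=\emptyset$ and processes the thresholds $\tau=(1-\alpha)^jv/\kappa$ for $j=0,\dots,\lceil1/\alpha\rceil$. At each threshold, one batch finds $X=\{e:\widehat{\Delta f}(S,e)\ge\tau+\eta\}$.

While $X\neq\emptyset$, it draws sequences of $\kappa'$ independent uniform elements of $X$, where $\kappa'$ is the unused budget. The number of sequences is specified in Appendix B. One batch estimates $\Delta f(S\cup P,e)$ for all prefixes $P$ and all $e\in X$. Let $X_P$ contain the elements of $X$ whose estimate after $P$ is at least $\tau+\eta$. A prefix of length $i\ge1$ is *acceptable* if both of the following hold:

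- At most $2\alpha i$ of its entries have estimated gain below $\tau-\eta$ when added in order.
- Either $i=\kappa'$ or $|X_P|\le(1-\alpha)|X|$.

The procedure adds an acceptable prefix to $S$, charges $i$ to the budget, and sets $X\leftarrow X_P$. It stops if the budget is exhausted or no prefix is acceptable.

**Theoretical guarantees.** The proof of the following theorem is in Appendix B.

**Theorem 3.** *Let $0<\alpha\le1/20$, $\epsilon>0$ and $\delta\in(0,1)$. Then `SG` runs in time polynomial in $n,d,1/\alpha,R/\epsilon$ and $\log(1/\delta)$, and the following statements hold.*

1. *With probability at least $1-\delta$, its output satisfies $f(S)\ge(1-e^{-1}-11\alpha)\mathrm{OPT}-\epsilon$.*
2. *The number of batches is*
$$O\Big(1+\min\Big\{\frac{\log n}{\alpha^2},\ \frac{d\Lambda^2}{\log n}\Big\}\Big)=O\Big(\frac{\sqrt d}{\alpha}\log\frac{2d}{\alpha}\Big).$$
3. *Each batch has $O\big(d^2+d^2\Lambda\kappa^2R^2\epsilon^{-2}\log\frac{nd}{\alpha\delta}\big)$ samples.*

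In particular, instances that force $d^{\Omega(1)}$ batches must have $d$ at most polylogarithmic in $n$, as those of Theorem 2 do. Moreover, for fixed $\alpha$, a constant number of batches suffices whenever $d\log^2d=O(\log n)$.

# Appendix

## A Appendix for Section 3

We first construct prefix splitters. We then build the hard instances, prove Lemma 2, and choose the parameters for Theorem 2.

### A.1 Proof of Lemma 1

Nonnegative rank is subadditive under sums and submultiplicative under pointwise products. Also, $\mathrm{rk}(P)\le j$ if $P\ge0$ depends on $x$ only through a quantity taking $j$ values. Put $\zeta=1+b^2/p$.

For $h=0,\dots,D$, we consider strings of length $b^h$ and construct a set $\Omega_h$ of seeds. Each seed $\sigma$ has a weight $\mu(\sigma)\ge0$, a hash function $H_\sigma$ with values in $\mathbb F_p$, and functions $P_{\sigma,t}(x,z)\ge0$ for $0\le t<b^h$. They will satisfy:

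- **(a)** $P_{\sigma,t}(x,z)=0$ if $t<\mathrm{lcp}(x,z)$.
- **(b)** $\sum_\sigma P_{\sigma,t}(x,z)=1$ if $t=\mathrm{lcp}(x,z)$.
- **(c)** The slack $E_\sigma(x,z):=\mu(\sigma)\mathbf 1[H_\sigma(x)\ne H_\sigma(z)]-\sum_tP_{\sigma,t}(x,z)$ is nonnegative.

We track the total rank $A_h=\sum_{\sigma,t}\mathrm{rk}(P_{\sigma,t})+\sum_\sigma\mathrm{rk}(E_\sigma)$.

**Base case.** Let $j$ be least with $p^j\ge q$, and identify $\Sigma$ with a subset of $\Omega_0=\mathbb F_p^j$. Set
$$H_\sigma(x)=\langle\sigma,x\rangle,\qquad\mu(\sigma)=\frac1{p^j-p^{j-1}},\qquad P_{\sigma,0}=\mu(\sigma)\mathbf 1[H_\sigma(x)\ne H_\sigma(z)].$$
Two distinct symbols are separated by exactly $p^j-p^{j-1}$ seeds. So (a)–(c) hold, with $E_\sigma=0$. Moreover, $|\Omega_0|\le pq$, $A_0\le p|\Omega_0|$ and $\mu(\Omega_0)=p/(p-1)\le\zeta$.

**Inductive step.** Split strings of length $b^{h+1}$ into blocks $x^1,\dots,x^b$ and $z^1,\dots,z^b$. We use $p+b$ linear forms on $\mathbb F_p^b$, each with a weight $\nu$:

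- For $y\in\mathbb F_p$, the form $L_y(\mathbf v)=\sum_iv_iy^{i-1}$, with $\nu(y)=1/p$.
- For $c=1,\dots,b$, the form $L_{\hat c}(\mathbf v)=v_c$, with $\nu(\hat c)=b/p$. Here $\hat c$ is a new index.

These weights sum to $\zeta$. A new seed is a pair $(\sigma,\omega)$, where $\sigma\in\Omega_h$ and $\omega$ indexes a form. Define
$$H_{(\sigma,\omega)}(x)=L_\omega\big(H_\sigma(x^1),\dots,H_\sigma(x^b)\big),\qquad\mu(\sigma,\omega)=\zeta\,\mu(\sigma)\nu(\omega).$$

Fix $\sigma$ and let $v_c=H_\sigma(x^c)-H_\sigma(z^c)$. For $0\le c\le b$, let
$$\chi_c=\frac1p\sum_{y\in\mathbb F_p}\mathbf 1\Big[\sum_{i\le c}v_iy^{i-1}=0\Big].$$
Then $\chi_c=1$ if $v_1=\dots=v_c=0$, and $\chi_c\le b/p$ otherwise. Each indicator has nonnegative rank at most $p$ as a function of $(x,z)$, so $\mathrm{rk}(\chi_c)\le p^2$.

To keep (b) exact, we move the mass lost to collisions onto a coordinate form. For $1\le c\le b$, define
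$$\pi_{c,y}=\tfrac1p\mathbf 1[L_y(\mathbf v)\ne0],\qquad\pi_{c,\hat c}=\chi_b,\qquad\pi_{c,\hat c'}=0\quad(c'\ne c).$$
These functions satisfy
$$\sum_\omega\pi_{c,\omega}=1,\qquad\text{and}\qquad\pi_{c,\omega}\le\nu(\omega)\mathbf 1[L_\omega(\mathbf v)\ne0]\ \text{ whenever }v_c\ne0.\tag{1}$$
For $1\le c\le b$ and $0\le t<b^h$, put
$$P_{(\sigma,\omega),\,(c-1)b^h+t}(x,z)=\chi_{c-1}\,\pi_{c,\omega}\,P_{\sigma,t}(x^c,z^c).$$

If $(c-1)b^h+t<\mathrm{lcp}(x,z)$, then $t<\mathrm{lcp}(x^c,z^c)$, which gives (a). If $(c-1)b^h+t=\mathrm{lcp}(x,z)$, then $\chi_{c-1}=1$ for every $\sigma$, and $t=\mathrm{lcp}(x^c,z^c)$. Summing first over $\omega$ and then over $\sigma$ gives (b).

For (c), substituting the definition of $E_\sigma$ gives
$$E_{(\sigma,\omega)}(x,z)=\sum_c\chi_{c-1}\pi_{c,\omega}E_\sigma(x^c,z^c)+\mu(\sigma)W_\omega,\tag{2}$$
where
$$W_\omega=\zeta\,\nu(\omega)\mathbf 1[L_\omega(\mathbf v)\ne0]-\sum_{c:\,v_c\ne0}\chi_{c-1}\pi_{c,\omega}.$$
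In the sum $\sum_{c:\,v_c\ne0}\chi_{c-1}$, the first term, if there is one, equals $1$, and each later term is at most $b/p$. This sum is therefore at most $\zeta$, and (1) gives $W_\omega\ge0$. This proves (c).

The function $W_\omega$ depends on $x$ only through its $b$ block hashes, so $\mathrm{rk}(W_\omega)\le p^b$. Also, $\sum_{c,\omega}\mathrm{rk}(\chi_{c-1}\pi_{c,\omega})\le2bp^4$. By (2) and the definition of the new functions $P$,
$$A_{h+1}\le2bp^4A_h+p^b|\Omega_{h+1}|,\qquad|\Omega_{h+1}|\le2p|\Omega_h|,\qquad\mu(\Omega_{h+1})=\zeta^2\mu(\Omega_h).$$
The large factor $p^b$ enters only additively. Induction now gives
$$A_D\le|\Omega_0|\,p^b(3bp^4)^D,\qquad\mu(\Omega_D)\le\zeta^{2D+1}\le e^\gamma\le\frac1{1-\gamma}.$$

**The splitter.** For $t<m$, set $N_t=(1-\gamma)\sum_{\sigma\in\Omega_D}P_{\sigma,t}$, and let $N_m=1-\sum_{t<m}N_t$. The three conditions of Definition 2 follow from (a) and (b). By (c),
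$$N_m=\big[1-(1-\gamma)\mu(\Omega_D)\big]+(1-\gamma)\sum_\sigma\Big(\mu(\sigma)\mathbf 1[H_\sigma(x)=H_\sigma(z)]+E_\sigma\Big),$$
and every term on the right is nonnegative. The size is at most $A_D+1+p|\Omega_D|\le3q\,p^{b+1}(3bp^4)^D$. ∎

### A.2 The hard instances

Fix the parameters and the splitter of Lemma 2. Set
$$a=m^2+m,\quad M=4m(C+3),\quad\kappa=q^{a+1},\quad K=q^a,\quad\theta=q^{m^2-1},\quad Q=q^{m+2}.$$
Note that $\ell=2Ma$ and $M\le q$.

**Elements and keys.** A *curve* is a polynomial $T\in\mathbb F_q[X]$ of degree at most $a$. There are $\kappa$ curves, and exactly $K$ of them pass through each point of $\mathbb F_q^2$. The ground set $U$ consists of all tuples $(T,y_1,\dots,y_m)$, where $T$ is a curve and each $y_t\in\mathbb F_q[X]$ has degree at most $\ell$. Thus
$$n=q^{a+1+m(\ell+1)}\le q^{2m\ell}.$$

Let $\mathcal Z\subseteq\mathbb F_q[X,Y]$ be the span of the monomials $X^iY^j$ with $i+aj\le\ell$. The keys $z_1,\dots,z_m$ are independent and uniform in $\mathcal Z$. They are the only randomness in the instance. The restriction $z_t|_T=z_t(X,T(X))$ has degree at most $\ell$. For $0\le t\le m$, let
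$$B_t=\{(T,y_1,\dots,y_m):y_i=z_i|_T\text{ for all }i\le t\}.$$

**Rank functions.** For $1\le t\le m-1$, a *level-$t$ class* is the set of elements with given $(T,y_1,\dots,y_t)$. Its capacity is $c_t=Q^{m-1-t}$. Call a set *independent* if it respects every capacity. The classes form a laminar family, so the independent sets form a matroid. Its rank function $g$ does not depend on the keys and is additive over curves.

Define $G(A)=\min\{K,g(A)\}$. Let $G_0=0$ and $G_m=G$, and let
$$G_t(A)=\min\{K,\ g(A),\ \theta+g(A\cup B_t)-g(B_t)\}\qquad(1\le t\le m-1).$$
By submodularity, $g(A)-g(A\cup B_t)$ is nondecreasing in $A$. Two applications of Lemma 8 show that these functions are monotone and submodular. They all vanish at $\emptyset$.

**Basis functions and weights.** For $u=(u_1,u_2)\in\mathbb F_q^2$ and $x\in\mathbb F_q^m$, define the *cell*
$$U_{u,x}=\{(T,y_1,\dots,y_m):T(u_1)=u_2,\ y_t(u_1)=x_t\text{ for all }t\}.$$
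There are $Q$ cells. Each element lies in exactly $q$ of them, one for each value of $u_1$. Write
$$S_{u,x}=S\cap U_{u,x},\qquad z(u)=(z_1(u),\dots,z_m(u)),\qquad\tau(u,x)=\mathrm{lcp}(x,z(u)).$$

Fix decompositions $N_t(x,z)=\sum_i\phi_{t,i}(x)\psi_{t,i}(z)$ with $s$ nonnegative terms in total. Since $N_t\le1$, we may scale them so that all factors lie in $[0,1]$. For every point $u$ and term $(t,i)$, define
$$w_{u,t,i}=\psi_{t,i}(z(u)),\qquad F_{u,t,i}(S)=\frac1q\sum_x\phi_{t,i}(x)\cdot\begin{cases}G_t(S_{u,x})&\text{if }\tau(u,x)\ge t,\\G(S_{u,x})&\text{otherwise.}\end{cases}\tag{3}$$
These are $q^2s$ monotone submodular functions. All weights and all singleton values lie in $[0,1]$.

In the weighted sum, index $t$ enters cell $(u,x)$ with coefficient $N_t(x,z(u))$. Suppose first that $\tau=\tau(u,x)<m$. Indices $t<\tau$ contribute nothing, and index $\tau$ contributes $(1-\gamma)G_\tau$. The later indices all use $G$ and have total coefficient $\gamma$. If instead $\tau=m$, the contribution is $G_m=G$. In both cases,
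$$f(S)=\frac1q\sum_{u,x}\Big[(1-\gamma)\,G_{\tau(u,x)}(S_{u,x})+\gamma\,G(S_{u,x})\Big].\tag{4}$$

### A.3 Proof of Lemma 2

Say that a set *hits key $t$* if it contains $M$ elements that have distinct curves and satisfy $y_t=z_t|_T$. We first show that hitting an unknown key is unlikely.

**Lemma 3.** *A fixed set of at most $\kappa$ elements hits key $t$ with probability at most $n^{-C-3}$.*

*Proof.* Fix distinct curves $T_1,\dots,T_M$, and consider the linear map $z\mapsto(z|_{T_1},\dots,z|_{T_M})$ on $\mathcal Z$. For each $i$, the polynomials
$$X^j\prod_{i'<i}\big(Y-T_{i'}(X)\big),\qquad0\le j\le\ell-(i-1)a,$$
belong to $\mathcal Z$. They restrict to zero on $T_1,\dots,T_{i-1}$, and to linearly independent polynomials on $T_i$. Hence the map has rank at least $M(\ell-(M-1)a+1)=M(\ell/2+a+1)$.

Any prescribed tuple of restrictions therefore has probability at most $\kappa^{-M}q^{-M\ell/2}$. There are at most $\kappa^M$ choices of $M$ elements. Finally, $q^{-M\ell/2}=q^{-2m\ell(C+3)}\le n^{-C-3}$. ∎

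For each $A\subseteq U$, fix an independent subset $I(A)\subseteq A$ of size $G(A)$, by a rule that does not depend on the keys.

**Lemma 4.** *Let $1\le t\le m-1$. If $I(A)$ does not hit key $t$, then $G_t(A)=G(A)$.*

*Proof.* Let $I=I(A)$. Denote by $I^T$ and $B^T$ the parts of $I$ and $B_t$ with curve $T$. Since $B^T$ is a level-$t$ class, $g(B^T)\le c_t$. Therefore
$$g(I^T\cup B^T)-g(B^T)\ge|I^T|-c_t.\tag{5}$$
Call $T$ *exceptional* if $I^T\cap B^T\ne\emptyset$ or $|I^T|>(Q-1)c_t$. At most $M+K/((Q-1)c_t)$ curves are exceptional.

If $T$ is not exceptional, the union of $I^T$ with a basis of $B^T$ is independent. Indeed, a class of level at least $t$ is contained in $B^T$ or disjoint from it, so it meets at most one of the two sets. A class of lower level has capacity at least $Qc_t$, which is at least the size of the union. For such curves, (5) holds without the term $-c_t$.

Summing over curves gives
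$$g(I\cup B_t)-g(B_t)\ge|I|-Mc_1-\frac K{Q-1}\ge|I|-\theta,$$
because $Mc_1\le q\cdot q^{m^2-4}=\theta/q^2$ and $K/(Q-1)\le2\theta/q$. Thus $G_t(I)=|I|$. It follows that $G(A)\ge G_t(A)\ge G_t(I)=G(A)$. ∎

**Lemma 5.** *We have $\mathrm{OPT}=\kappa$. A feasible set $S$ that does not hit key $m$ satisfies $f(S)\le(\gamma+(\ell+2)/q)\kappa$.*

*Proof.* By (4), $f(S)\le|S|$ for every $S$. The set $B_m$ has one element per curve, so it is independent and has size $\kappa$. For every $u$, it has $K$ elements in the cell $U_{u,z(u)}$. Hence $f(B_m)=q^2K/q=\kappa$.

For $t<m$ we have $G_t(A)\le\theta+|A\setminus B_t|$. We also have $G_m(A)\le|A\setminus B_m|+|A\cap B_m|$. Substituting in (4),
$$f(S)\le\gamma\kappa+\frac{Q\theta}q+|S\cap B_m|+\frac1q\sum_{u,x}\big|S_{u,x}\setminus B_{\tau(u,x)}\big|.$$
The second term equals $\kappa/q$. The third is less than $M\le\kappa/q$.

Elements of $B_m$ do not contribute to the last sum. An element of $B_t\setminus B_{t+1}$ contributes only in cells with $\tau(u,x)\ge t+1$. In such a cell, $y_{t+1}(u_1)=z_{t+1}|_T(u_1)$. The polynomials $y_{t+1}$ and $z_{t+1}|_T$ are distinct and have degree at most $\ell$, so this happens for at most $\ell$ values of $u_1$. The last term is thus at most $\ell\kappa/q$. ∎

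*Proof of Lemma 2.* Fix the algorithm's random bits. We answer each sample $(S,e)$ with the exact values of $f(S)$ and $f(S\cup\{e\})$. Counting its output, the algorithm names at most $3n^C$ sets.

For $t<m$, *stage $t$* consists of the oracle calls since the previous batch, followed by batch $t$. Stage $m$ consists of the final oracle calls and the output.

Consider a simulated run in which stage $t$ is answered using (3) and (4), with $G_j$ replaced by $G$ for every $j\ge t$. We stop this run if it would exceed the limit on queries or batches. After the replacement, the basis functions depend only on $z_1,\dots,z_{t-1}$. The objective depends only on $B_1,\dots,B_{t-1}$ and the numbers $\min\{\tau(u,x),t\}$, and hence only on $z_1,\dots,z_t$. By induction, every set named in stage $t$ of the simulated run is determined by $z_1,\dots,z_{t-1}$.

Call a set $S$ named in stage $t$ *bad* if some $I(S_{u,x})$ hits a key $j\ge t$, or if $S$ is feasible and hits key $m$. These keys are independent of $z_1,\dots,z_{t-1}$. By Lemma 3, the probability that the simulated run names a bad set is at most
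$$3n^C\cdot(Qm+1)\cdot n^{-C-3}\le1/n,$$
where we used $Qm+1\le n$.

If no named set is bad, Lemma 4 shows that every simulated answer is the true answer. The real and simulated runs then coincide, and Lemma 5 bounds the value of every feasible set named. Averaging over the random bits completes the proof. ∎

### A.4 Proof of Theorem 2

In both cases, we add zero basis functions to make the dimension exactly $d$.

**Case 1.** Let $b$ be the least integer with $b^b>d^{1/26}$. Set $D=b$, $m=b^b$ and $\gamma=\beta/2$. Then $r\le m-1$. Since $b^b\le eb\,(b-1)^{b-1}$, we have $m=d^{1/26+o(1)}$.

Let $p$ be the least prime at least $3b^3/\gamma$, and let $q$ be the least prime at least $2(\ell+2)/\beta$. By Bertrand's postulate, $p=O(b^3)$ and $q=O(m^3)$. Lemmas 1 and 2 give ratio at most $\beta$, with a number of basis functions bounded by
$$3q^3\cdot p^{b+1}\cdot(3bp^4)^b=m^{9+3+13+o(1)}=d^{25/26+o(1)}\le d.$$
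Finally, $\log n=m^{4+o(1)}=d^{2/13+o(1)}$. So $d\le(\log n)^7\le n$ for large $d$.

**Case 2.** Here $m$ and $\ell$ are constants, and we use one of two splitters.

- The functions $N_t=\mathbf 1[\mathrm{lcp}(x,z)=t]$ form a splitter with error $0$ and size at most $(m+1)q^m$. With $m=r+1$, Lemma 2 uses $O(q^{r+3})$ basis functions.
- Apply Lemma 1 with $b=2$, $D=\lceil\log_2(r+1)\rceil$, $\gamma=1/q$ and $p=O(q)$. Then $m\ge r+1$, and Lemma 2 uses $O(q^{4D+6})$ basis functions.

Both give ratio $O(1/q)$. Take the one with the smaller exponent, and choose a prime $q=\Theta(d^{1/k_r})$ for which it uses at most $d$ basis functions. Then $d\le n\le d^{O(1)}$ for large $d$. ∎

## B Appendix for Section 4

We analyze the two subroutines and then prove Theorem 3. Each batch is given failure probability $\delta'$, chosen below. In each iteration, `Sequence` draws $\lceil2\kappa\ln(1/\delta')\rceil$ independent sequences. Call a guess *good* if $\mathrm{OPT}/(1+\alpha)\le v\le\mathrm{OPT}$. We use the inequality $e^{-(1-y)}\le e^{-1}+y$ for $y\in[0,1]$.

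### B.1 Analysis of the subroutines

**Lemma 6.** *`Speculate` uses $O(1+d\Lambda^2/\log n)$ batches, each listing at most $2n$ pairs. If $v$ is good and all estimates are $\eta$-accurate, its output satisfies $f(S)\ge(1-e^{-1}-11\alpha)\mathrm{OPT}-\epsilon/2$.*

*Proof.* After rescaling, the greedy guarantee gives $\max_{|S|\le\kappa}F_i(S)\in[1/2,1]$. Greedy gains for $\sum_iF_i$ are nonincreasing, and the first $\lfloor\alpha\kappa\rfloor+1\le\kappa$ of them sum to at most $d$. By submodularity, every vector scored after initialization has
$$\|\mathbf x\|_2\le\|\mathbf x\|_1\le d/\alpha.$$

Each label request at least doubles $\det\mathbf A$. Bounding the determinant through the trace, the number $j$ of requests satisfies $2^j\le(1+jd^2/\alpha^4)^d$. Thus $j\le J$, whatever the labels are. There are at most $\lceil J/k\rceil$ batches, and $\log|\Gamma|=O(\Lambda)$ gives the stated bound. Each batch lists at most $\sum_{i<k}|\Gamma|^i\le2n$ pairs.

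Now let $v$ be good. Then $w_i\le2\,\mathrm{OPT}\le4v$, so $\mathbf x^T\mathbf w\in[0,4dv/\alpha]$. Each label is therefore within $\alpha v/\sqrt J+2\kappa\eta$ of $\mathbf x^T\mathbf w$.

Let the rows of $\mathbf X$ be the labeled vectors, let $\boldsymbol\xi$ be their label errors, and let $\lambda=\alpha^2/d$. Then $\mathbf A^{-1}\mathbf b-\mathbf w=\mathbf A^{-1}(\mathbf X^T\boldsymbol\xi-\lambda\mathbf w)$. Since $\mathbf X\mathbf A^{-1}\mathbf X^T\preceq\mathbf I$ and $\mathbf A\succeq\lambda\mathbf I$,
$$\|\mathbf A^{-1}\mathbf b-\mathbf w\|_{\mathbf A}\le\|\boldsymbol\xi\|_2+\sqrt\lambda\,\|\mathbf w\|_2\le5\alpha v+\epsilon/4=:E.$$

When a score is computed, $\|\mathbf x\|_{\mathbf A^{-1}}\le1$. This holds either by the test, or because $\mathbf x\mathbf x^T$ has just been added to $\mathbf A$. So every score is within $E$ of $\kappa\Delta f(S,e)$. Each of the at least $(1-\alpha)\kappa$ remaining steps therefore gains at least $(\mathrm{OPT}-f(S)-2E)/\kappa$. At the end,
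$$\mathrm{OPT}-f(S)\le e^{-(1-\alpha)}\mathrm{OPT}+2E\le(e^{-1}+11\alpha)\mathrm{OPT}+\epsilon/2.\qquad∎$$

**Lemma 7.** *`Sequence` uses $O(\alpha^{-2}\log n)$ batches. In each iteration, the probability that no prefix is acceptable although all estimates so far are $\eta$-accurate is at most $\delta'$. If $v$ is good, all estimates are $\eta$-accurate, and acceptable prefixes are always found, then $f(S)\ge(1-e^{-1}-4\alpha)\mathrm{OPT}-\epsilon/2$.*

*Proof.* Every iteration either ends the run or shrinks $X$ by a factor $1-\alpha$. There are $O(1/\alpha)$ thresholds, which gives the batch bound. With accurate estimates, at the start of each iteration the elements of $X$ have gain at least $\tau$. By submodularity, all other elements have gain below $\tau+2\eta$.

*Existence of a prefix.* For one random sequence, let $L$ be the first index $i\ge1$ at which $i=\kappa'$, or at most $(1-\alpha)|X|$ elements of $X$ still have true gain at least $\tau$ after the first $i$ entries. Let $Z$ count the entries up to $L$ whose true gain when added is below $\tau$.

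The event $L\ge i$ is determined by the first $i-1$ entries. On this event, entry $i$ is counted with conditional probability at most $\alpha$. Hence $\mathbb EZ\le\alpha\,\mathbb EL$, and so $\mathbb E[2\alpha L-Z]\ge\alpha$. Since $2\alpha L-Z\le2\alpha\kappa$, we get $\Pr(Z\le2\alpha L)\ge1/(2\kappa)$.

When $Z\le2\alpha L$ and the estimates are accurate, the prefix of length $L$ is acceptable. The probability that no sequence has $Z\le2\alpha L$ is at most $\delta'$.

*Value of the output.* We follow the threshold analysis of [2]. Let $u=\max\{v-f(S),0\}$. At every threshold,
$$\tau\ge(1-\alpha)u/\kappa-2\eta.$$
This is immediate at the first threshold. At later ones, every gain is below $\tau/(1-\alpha)+2\eta$, while $u$ is at most $\kappa$ times the largest gain.

An acceptable prefix of length $i$ thus gains at least
$$i\big((1-2\alpha)\tau-2\eta\big)\ge i\big((1-3\alpha)u/\kappa-4\eta\big).$$
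Adding it replaces $u$ by at most $(1-(1-3\alpha)i/\kappa)u+4i\eta$. If the budget is exhausted, this gives $u\le e^{-(1-3\alpha)}v+4\kappa\eta$. Otherwise the last threshold, which is at most $v/(e\kappa)$, ends with $X=\emptyset$. In that case $u\le v/e+2\kappa\eta$. The claim follows from $4\kappa\eta\le\epsilon/2$ and $v\ge(1-\alpha)\mathrm{OPT}$. ∎

### B.2 Proof of Theorem 3

Step 3 selects the subroutine with the smaller of the two quantities $\alpha^{-2}\log n$ and $d\Lambda^2/\log n$. Their minimum is at most their geometric mean, $\Lambda\sqrt d/\alpha$. Steps 1 and 4 add two batches. This proves the second statement.

Let $r_0$ be this bound on the number of batches, and let $g_0$ be the number of guesses. Take $\delta'=\delta/(r_0(g_0+1))$. Each batch lists $\mathrm{poly}(n,1/\alpha,\log(1/\delta'))$ pairs, and the lists are computed in polynomial time. Proposition 1 now gives the running time and the third statement.

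With probability at least $1-\delta$, all estimates are accurate and acceptable prefixes are always found. Assume this event. If $\mathrm{OPT}<\epsilon$, there is nothing to prove. Otherwise
$$\mathrm{OPT}\le V\le\kappa(\mathrm{OPT}+2\eta)\le2\kappa\,\mathrm{OPT},$$
so some guess is good. By Lemmas 6 and 7, its set has value at least $(1-e^{-1}-11\alpha)\mathrm{OPT}-\epsilon/2$. Step 4 estimates every candidate within $\kappa\eta\le\epsilon/8$, so the final choice loses at most $\epsilon/4$. ∎

## C Technical Lemmas

*Proof of Proposition 1.* We use the algorithmic form of the Kiefer–Wolfowitz theorem ([16, 15]; see [17, Chapter 21]). Given $\mathbf x_1,\dots,\mathbf x_N\in\mathbb R^d$, one can compute in polynomial time a distribution $\pi$, supported on $O(d^2)$ of them, with the following property. The matrix $\mathbf V=\sum_j\pi_j\mathbf x_j\mathbf x_j^T$ is invertible on their span, and $\|\mathbf x_j\|^2_{\mathbf V^{-1}}\le2d$ for all $j$.

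Apply this to the given marginal gain vectors. Sample pair $j$ exactly $\lceil N_0\pi_j\rceil$ times, where $N_0=1+4dR^2\eta^{-2}\ln(2N/\delta)$. The least-squares error for each gain is a fixed linear combination of the noise variables. It is sub-Gaussian with variance proxy at most $2dR^2/N_0$, so its magnitude exceeds $\eta$ with probability at most $\delta/N$. A union bound completes the proof. ∎

**Lemma 8 ([19]).** *If $g$ and $h$ are monotone submodular and $g-h$ is nondecreasing, then $\min\{g,h\}$ is monotone submodular.*

*Proof.* Monotonicity is clear. The submodular inequality for two sets $A$ and $B$ is immediate if the same function attains the minimum at both. Otherwise, suppose $g$ attains it at $A$ and $h$ attains it at $B$. Then
$$g(A)-g(A\cap B)\ge h(A)-h(A\cap B)\ge h(A\cup B)-h(B).$$
Hence $g(A)+h(B)\ge g(A\cap B)+h(A\cup B)$, which implies the required inequality. ∎
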